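# DYNAMIC MINIMUM-COST MATCHING IN POLYLOGARITHMIC TIME FOR NONBIPARTITE QUASI-CONVEX TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-convex tour is a circularly ordered set of $N$ nodes with edge costs for which uncrossing two edges never increases the total cost. Examples are the vertices of a convex polygon with Euclidean distances, and points on a line with an increasing concave function of distance. Buss and Yianilos showed how to find a minimum-cost perfect matching of such a tour in $O(N\log N)$ time.

We show that the optimum can be maintained as nodes come and go. Fix a nonbipartite quasi-convex tour, and let a subset $S$ of its nodes undergo insertions and deletions. Our data structure processes each update in $O(\log^4N)$ worst-case time, counting arithmetic operations and cost evaluations as single steps. Whenever $|S|$ is even, it reports the exact minimum cost of a perfect matching of $S$, and the partner of any node. It is deterministic, accepts real costs, and needs no preprocessing.

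The same structure maintains the exact maximum flow value of a directed planar network whose sources and sinks lie on its outer cycle. Changing a supply, a demand, or a capacity on that cycle takes $O(\log^4n)$ time.

For bipartite tours we obtain an update time proportional, up to logarithmic factors, to the number of nodes that an update spans. When costs are given by an oracle, we prove that bipartite updates can require linear time.

**Key words.** dynamic algorithm, weighted matching, quadrangle inequality, Monge property, convex polygon, planar maximum flow

**AMS subject classifications.** 05C70, 05C85, 68P05, 68U05, 90C27

## 1. Introduction

We first review what is known for a static set of $n$ nodes. Marcotte and Suri [17] matched the vertices of a convex polygon at minimum Euclidean cost in $O(n\log n)$ time. Aggarwal et al. [1] studied other matching problems obeying a quadrangle inequality. Buss and Yianilos [4] obtained the $O(n\log n)$ bound from an uncrossing inequality alone, and linear time under a further analytic condition. They also drew attention to the table of optimal costs of all intervals of a tour. For concave costs on a line, a recurrence of Delon, Salomon, and Sobolevski [7] fills this table in quadratic time.

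These algorithms do not say how to repair a matching when the node set changes, and the repair is not local. For example, let $N$ be even and give the points $2,\dots,N-1$ the cost $\sqrt{|i-j|}$. Inserting $1$ and $N$ changes every edge of the optimal matching. Work on changing geometric matchings has concentrated on approximation, either with few changed edges [2, 6] or with sublinear update time [10]. We know of no earlier exact algorithm with sublinear update time for quasi-convex tours, or even for convex polygons.

We now give the definitions needed for our results. The nodes are $1,\dots,N$. In *tour order*, node $1$ follows node $N$. The words "left," "right," and "interval" refer to the ordinary linear order.

DEFINITION 1.1. *In a* nonbipartite tour *every pair of nodes is an edge. In a* bipartite tour *each node is permanently red or blue, and the edges are the red–blue pairs. Each edge $e$ has a real cost $c(e)$. Two edges* cross *if their four ends are distinct and interleave in tour order. The tour is* quasi-convex *if*

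$$c(e')+c(f')\le c(e)+c(f) \tag{1.1}$$

*whenever $e,f$ cross and $e',f'$ are two other edges covering the same four nodes. We write $MC(S)$ for the minimum cost of a perfect matching of a set $S$.*

The following are nonbipartite quasi-convex tours.

1. The vertices of a convex polygon, with distances in any norm.
2. Points on a line, with cost a nondecreasing concave function of distance.
3. The vertices on one face of a connected undirected planar graph with nonnegative lengths, with shortest-path distances.

We charge unit time for arithmetic and comparisons on reals, for operations on $O(\log N)$-bit words, and for evaluating $c$.

MAIN THEOREM 1.2. *Fix a nonbipartite quasi-convex tour with $N$ nodes. There is a deterministic data structure, needing no preprocessing, that maintains an initially empty set $S$ of its nodes with the following worst-case bounds.*

(i) *A node can be inserted or deleted in $O(\log^4N)$ time.*

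(ii) *When $|S|$ is even, $MC(S)$ is reported in $O(1)$ time and the partner of a node in $O(\log^3N)$ time. Consecutive partner queries refer to the same minimum-cost matching.*

(iii) *Given $k$ disjoint intervals whose union $J$ contains an even number of nodes of $S$, the value $MC(S\cap J)$ is found in $O(k\log^4N)$ time.*

*Remark.* The tour is never listed, so $N$ may be much larger than $|S|$. In example 2 it may consist of all integers that fit in a machine word. Part (iii) gives access to every entry of the table of interval costs, even as $S$ changes. An update evaluates $c$ only $O(\log^3N)$ times.

Our second theorem concerns flows. When all sources and sinks lie on the boundary of a planar network, Borradaile and Harutyunyan [3] find a maximum flow in $O(n\log n)$ time. The dynamic planar algorithms of [9, 12, 14] answer queries for one source and one sink. They allow changes anywhere in the graph, but are approximate or have polynomial update time. We allow changes only on the boundary, and obtain exact values for any number of sources and sinks.

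MAIN THEOREM 1.3. *Let $G$ be a connected plane graph with $n$ vertices and $O(n)$ edges, whose outer face is bounded by a simple cycle. Each edge has a nonnegative real capacity in each direction. Each vertex of the outer cycle may be a source with a given supply or a sink with a given demand. After $O(n\log^2n)$ preprocessing time, the maximum flow value can be maintained deterministically in $O(\log^4n)$ worst-case time per update. An update changes the role, supply, or demand of one vertex of the outer cycle, or a capacity of one edge of that cycle.*

Section 4 treats bipartite tours. It also shows that, for costs given by an oracle, Main Theorem 1.2 needs both the nonbipartite hypothesis and the fixed tour.

Several ingredients come from earlier work. Freezing the nodes beneath a suitable long edge is the basic step of [4, 17]; see also [7]. Our heights and reduced costs generalize the functions $I$ and $-\mathsf{Bnft}$ of [4], and our crossovers generalize the crossover points used there. Undoing and redoing merges along a path of a tree is the method of Overmars and van Leeuwen [18]. Trees of lower envelopes are standard for Monge matrices [13, 16], and Chen [5] maintains one under additions to ranges of rows, with queries in a single column. Eppstein's method [8] maintains a best pair when individual elements change.

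Our problem differs in two ways. Whole ranges of both rows and columns change at once, and one merge may create linearly many nested edges. We show that these nested families multiply like $2\times2$ matrices (Lemma 2.5). We then show that such a matrix need only be stored for two intervals when *each contains a crossover of the other*. Every interval belongs to only $O(\log N)$ such pairs.

## 2. Reductions and lemmas

### 2.1. Reduction to weighted words

Both main theorems follow from one problem, in which nodes may be left unmatched provided the matched nodes alternate in color. In sections 2 and 3 the tour may be of either kind.

DEFINITION 2.1. *A* word *on an interval $J$ is a sequence*

$$W=(d_0,x_1,d_1,\dots,x_m,d_m),\qquad m\ge0.$$

*Here $x_1<\dots<x_m$ are nodes of $J$, each colored red or blue, and the reals $d_i$ are the* weights *of the* gaps. *In a bipartite tour the nodes must have their permanent colors. The* height *of $x_i$ is $I(x_i)=d_0+\dots+d_{i-1}$, and $\Delta(W)$ is the sum of all the weights. Words on adjacent intervals are concatenated by adding the two weights that meet.*

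*A* solution *of a word on the whole tour assigns* spins *$\sigma_0,\dots,\sigma_m\in\{-1,+1\}$ to the gaps, with $\sigma_0=\sigma_m$. Reading from left to right, the spin may rise only at a red node and fall only at a blue node. The nodes where it changes are* used. *The solution also includes a red–blue perfect matching $M$ of the used nodes. Its* energy *is*

$$E=c(M)-\tfrac12\sum_i\sigma_id_i,$$

*and $\operatorname{opt}(W)$ is the least energy of a solution.*

Within a word, "edge" always means a red–blue pair. For $x$ red and $y$ blue, the *reduced cost* of the edge $xy$ is

$$\bar c(xy)=c(xy)+I(x)-I(y).$$

Summation by parts gives

$$E=\bar c(M)-\tfrac12\sigma_0\Delta(W). \tag{2.1}$$

Inequality (1.1) also holds for $\bar c$, since the heights cancel. Any matching can be made crossing-free at no extra cost by applying (1.1) repeatedly. The process ends because each step shortens the total length of the edges when they are drawn as chords of a circle.

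A word, or a set of colored nodes with heights, is *feasible* if all its edges have $\bar c\ge0$. By (2.1), a feasible word has optimum $-|\Delta(W)|/2$, attained by a constant spin.

In a nonbipartite tour, we *flip* a word by exchanging its colors and negating its weights. This preserves reduced costs. It also preserves the optimum, as one sees by negating the spins.

THEOREM 2.2. *Consider a word $W=W_1\cdots W_N$, where the* letter *$W_x$ is a word on $\{x\}$, initially $(0)$. The following operations can be supported deterministically in the stated worst-case times.*

(i) *Replace one letter or, in a nonbipartite tour, flip all letters in an interval. This takes $O(\log^4N)$ time and $O(\log^3N)$ cost evaluations.*

(ii) *Report $\operatorname{opt}(W)$ in $O(1)$ time. Report the partner, if any, of a node in $O(\log^3N)$ time. Consecutive queries refer to one optimal solution.*

(iii) *Given $k$ disjoint intervals, report the optimum that would result if all letters outside them were replaced by $(0)$. In a nonbipartite tour, any of the intervals may also be flipped for this query. This takes $O(k\log^4N)$ time.*

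*A nonbipartite tour needs no preprocessing, and a bipartite tour needs $O(N)$ time. An arbitrary initial word can be installed in $O(N\log^2N)$ time with $O(N\log N)$ cost evaluations.*

The theorem is proved in section 3.

*Proof of Main Theorem* 1.2. Color $S$ alternately, starting with red. Let $\Lambda$ be a very large number, handled symbolically by comparing expressions $a\Lambda+b$ lexicographically. Use the letters

$$(-\Lambda,x,\Lambda)\ \text{ for red }x,\qquad(\Lambda,x,-\Lambda)\ \text{ for blue }x, \tag{2.2}$$

and $(0)$ for $x\notin S$. Then $\Delta(W)=0$ and $\bar c=c-2\Lambda$. If $|S|$ is even, an optimal solution therefore uses all of $S$. Every edge of a crossing-free perfect matching of $S$ encloses an even number of nodes of $S$, so it joins opposite colors. Hence $\operatorname{opt}(W)=MC(S)-\Lambda|S|$.

To insert or delete $x$, replace its letter and flip all letters to its right. For part (iii), flip those intervals that must be flipped to restore alternation. A balanced search tree on $S$ supplies the ranks needed in both cases. □

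### 2.2. Ladders and the merging lemma

Let $X$ and $Y$ be feasible sets, with $X$ entirely to the left of $Y$. Their union need not be feasible. *Outward* means leftward in $X$ and rightward in $Y$.

DEFINITION 2.3. *A* rung *is an edge with one end in $X$ and one in $Y$. Its* type *is $-1$ if its end in $X$ is red, and $+1$ otherwise. An* alternating sequence from spin $s$ to spin $t$ *is a sequence of rungs of types $-s,s,-s,\dots$, the last of which has type $t$. The empty sequence goes from $s$ to $s$. An alternating sequence is a* ladder *if its ends move strictly outward in both $X$ and $Y$.*

*The* value *of a sequence is the pair consisting of its total reduced cost and its number of rungs. Values are ordered lexicographically. The $2\times2$ matrix $T(X,Y)$ has as its $(s,t)$ entry the least value of a ladder from $s$ to $t$, or $\infty$ if there is none.*

When a solution contains a rung of type $t$, the spin is $t$ just outside the rung and $-t$ just inside it.

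Suppose that two rungs $e,f$ have opposite types. Their ends in $X$ have opposite colors, as do their ends in $Y$. Thus they are either strictly nested or crossing. If they cross, (1.1) replaces them by an edge within $X$ and an edge within $Y$. By feasibility,

$$\bar c(e)+\bar c(f)\ge0. \tag{2.3}$$

LEMMA 2.4. *Suppose the ends of an alternating sequence move strictly outward in at least one of $X,Y$. Then either it is a ladder, or some subsequence of it is a ladder with the same end spins and a smaller value.*

*Proof.* If it is not a ladder, two consecutive rungs cross. Delete both. This preserves the hypothesis and the end spins. By (2.3), it does not increase the reduced cost, and it lowers the number of rungs. Repeat until a ladder remains. □

We write $\otimes$ for the $(\min,+)$ product of matrices.

LEMMA 2.5. *The following hold, and so do the statements with the roles of $X$ and $Y$ exchanged.*

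(i) *Let $X$ be partitioned into $X_{\rm in}$ and $X_{\rm out}$, with all of $X_{\rm out}$ outward of $X_{\rm in}$. Then*

$$T(X,Y)=T(X_{\rm in},Y)\otimes T(X_{\rm out},Y).$$

*Concatenating two ladders that attain an entry of the product gives an optimal ladder.*

(ii) *Suppose $X^*\subseteq X$ contains, for each $y\in Y$ that lies on a rung, a node $x$ minimizing $\bar c(xy)$ over $X$. Then $T(X^*,Y)=T(X,Y)$.*

*Proof.* (i) Every ladder splits into an inner and an outer ladder, so each entry on the left is at least the entry on the right. Conversely, a concatenation moves strictly outward in $X$, so Lemma 2.4 gives the reverse inequality. If a minimizing concatenation were not a ladder, that inequality would be strict.

(ii) In an optimal ladder, replace each end in $X$ by a minimizer in $X^*$. The types and the ends in $Y$ are unchanged, and the value does not increase. Now apply Lemma 2.4. □

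For words $W,K$ on the same interval, write $W\equiv K+\gamma$ if

$$\operatorname{opt}(AWZ)=\operatorname{opt}(AKZ)+\gamma$$

for all words $A,Z$ on the rest of the tour. This relation is compatible with concatenation, and it is preserved when both words are flipped. The next lemma replaces two feasible words by one.

LEMMA 2.6. *Let $L,R$ be feasible words on adjacent intervals, with heights taken in $LR$. Call the gap where they meet the* junction. *For $t=\pm1$, let $C^t$ be a ladder between $L$ and $R$ that ends with spin $t$ and has least reduced cost $V^t$, over both starting spins. Put*

$$\delta=V^--V^+,\qquad\gamma=\tfrac12(V^-+V^+).$$

*If both ladders are empty, then $LR$ is feasible and $\delta=\gamma=0$. Otherwise, for some spin $b$, the ladder $C^b$ has a last rung $e=xy$, with $x<y$, such that*

$$\bar c(e)=V^b-V^{-b}. \tag{2.4}$$

*For any such $b$, form $K$ from $LR$ by adding $\delta$ to the weight of the junction and deleting all nodes strictly between $x$ and $y$. The weights of gaps that merge are added. Then $K$ is feasible and $LR\equiv K+\gamma$.*

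*Moreover, an optimal solution of $AKZ$ becomes an optimal solution of $ALRZ$ by adding $C^b$ if the junction has spin $b$, and by adding $C^b$ without $e$ otherwise.*

Thus a merge discards a suffix of $L$ and a prefix of $R$, and shifts the remaining heights of $R$ by one constant. This is so however long the ladder may be.

### 2.3. Proof of Lemma 2.6

A single rung is a ladder. So if both $C^+$ and $C^-$ are empty, every rung has $\bar c\ge0$ and $LR$ is feasible. Assume from now on that they are not both empty.

*Claim* (i). Some $b$ satisfies (2.4).

If $C^t$ is nonempty, deleting its last rung $e^t$ leaves a ladder ending with spin $-t$. Hence

$$\bar c(e^t)\le V^t-V^{-t}. \tag{2.5}$$

Suppose that, for some $b$, either $C^{-b}$ is empty or $e^b$ is strictly outside $e^{-b}$. Appending $e^b$ to $C^{-b}$ then proves the reverse inequality for $t=b$. In the remaining case $e^+$ and $e^-$ cross. The right sides of the two inequalities (2.5) sum to zero, so (2.3) forces equality in both. This proves the claim.

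Let $W=ALRZ$, and let $W'$ be $W$ with $\delta$ added at the junction. Write $c'$ and $E'$ for reduced cost and energy in $W'$. Edges within $L$ or within $R$ have $c'=\bar c\ge0$. A rung $f$ of type $t$ has

$$c'(f)=\bar c(f)-(V^t-V^{-t}).$$

In particular, $c'(e)=0$.

*Claim* (ii). An edge $f$ of $LR$ has $c'(f)\ge0$ if it shares an end with $e$, or if both its ends survive in $K$.

We may assume that $f$ is a rung. If it has type $b$, substitute it for $e$ in $C^b$. The ends still move strictly outward on at least one side. Lemma 2.4 and the minimality of $V^b$ give $\bar c(f)\ge\bar c(e)$, so $c'(f)\ge0$. If $f$ has type $-b$, it shares no end with $e$, so it lies strictly outside $e$. Appending it to $C^b$ gives $V^{-b}\le V^b+\bar c(f)$, as required. In particular, $K$ is feasible.

The words $W$ and $W'$ have the same solutions. A solution with spin $\tau$ at the junction has $E'=E-\tau\delta/2$, while $V^\tau=\gamma-\tau\delta/2$. Therefore

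$$E+V^\tau=E'+\gamma. \tag{2.6}$$

The solutions of $AKZ$ are exactly the solutions of $W'$ that use no node strictly between $x$ and $y$, with the same energies.

*Claim* (iii). $\operatorname{opt}(W)\le\operatorname{opt}(AKZ)+\gamma$.

Take a solution of $AKZ$ with junction spin $\tau$, and regard it as a solution of $W$. If $\tau=-b$, add $C^b$ without $e$. This ladder lies strictly between $x$ and $y$, ends with spin $-b$, and costs $V^{-b}$ by (2.4). If $\tau=b$, then neither $x$ nor $y$ is used, since using either would give the gap between them spin $-b$. So we may add all of $C^b$. In both cases $E$ grows by $V^\tau$, by (2.1). The claim follows from (2.6).

*Claim* (iv). $\operatorname{opt}(W)\ge\operatorname{opt}(AKZ)+\gamma$.

Take a crossing-free optimal solution of $W$. Let $Q$ be the set of nodes of $W$ from $x$ to $y$ inclusive. Let $C$ consist of the matching edges that join a node of $L$ in $Q$ to a node of $R$ in $Q$. These edges are nested. The used nodes of $L$ between two consecutive ones are matched among themselves, so they are even in number. Hence the types alternate, and $C$ is a ladder.

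If $C$ is nonempty, delete its last rung and all edges beneath it. The junction now has the spin $\tau$ with which $C$ ends. Every deleted edge outside $C$ lies within $L$ or within $R$, so the deleted edges have total reduced cost at least $V^\tau$. If $C$ is empty, delete nothing, let $\tau$ be the junction spin, and note that $0\ge V^\tau$. In either case, (2.6) shows that the resulting solution satisfies

$$E'+\gamma\le\operatorname{opt}(W).$$

It remains to clear the interior of $Q$ without increasing $E'$. We shall not change the spins to the left of $x$ or to the right of $y$. By (2.1), it is then enough not to increase the $c'$-cost of the matching.

Let $p_1<\dots<p_r$ be the nodes of $Q$ matched outside $Q$, and let $z_i$ be the partner of $p_i$. Since there are no crossings, the other used nodes of $Q$ form runs of even length, each matched within itself. Their edges lie within $L$ or within $R$, so they have $c'\ge0$, and we delete them. The colors of $p_1,\dots,p_r$ alternate, and $x,y,z_r,\dots,z_1$ are in tour order.

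Let $p_i^*$ be the end of $e$ with the color of $p_i$, and let $q$ be its other end. If $p_i\ne p_i^*$, then $p_iz_i$ crosses $e$, so

$$c'(p_i^*z_i)+c'(p_iq)\le c'(p_iz_i)+c'(e).$$

Claim (ii) and $c'(e)=0$ now give

$$c'(p_i^*z_i)\le c'(p_iz_i). \tag{2.7}$$

This is trivially true also when $p_i=p_i^*$.

Whenever $p_i^*=y$ and $p_{i+1}^*=x$, the edges $yz_i$ and $xz_{i+1}$ cross. Uncrossing them produces $z_iz_{i+1}$ and $e$. Together with (2.7), this gives

$$c'(z_iz_{i+1})\le c'(p_iz_i)+c'(p_{i+1}z_{i+1}).$$

These index pairs are disjoint. For each, replace the two edges by $z_iz_{i+1}$. Only $p_1$ and $p_r$ can now remain used in $Q$, the first only if $p_1^*=x$ and the second only if $p_r^*=y$. Move them to $x$ and $y$, using (2.7).

We have only deleted consecutive pairs of used nodes and moved used nodes without changing their order or colors. So the result is a solution of $AKZ$. This proves Claim (iv). The last assertion of the lemma follows from the construction in Claim (iii). □

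## 3. The algorithm

This section proves Theorem 2.2. We may assume that $N\ge2$.

### 3.1. Preliminaries

Take a balanced binary tree with leaves $1,\dots,N$. We call its vertices *blocks* and identify them with intervals. Each block has a *flip bit* and a *hiding counter*. The word $W(u)$ of a leaf is its stored letter. The word of an internal block is the concatenation of the words of its children, each flipped if its bit is set. More generally, whatever a parent reads from a child is first flipped if the child's bit is set. The word of the root is $W$.

A block is either *open* or *closed*. Leaves are always closed, and all ancestors of an open block are open. Between operations every block is closed.

Each closed block $u$ has a set $\operatorname{vis}(u)$ of *visible* colored nodes with heights. This set is not stored explicitly. For a leaf it is given by the letter. For an internal block it is the union of the visible sets of those children whose counters are zero, with the heights from the right child raised by an *offset* stored at $u$. The block also stores two numbers $\Delta(u)$ and $\gamma(u)$. We maintain two conditions.

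(a) For every closed block $u$, the set $\operatorname{vis}(u)$ is feasible.

(b) For every maximal closed block $u$, we have $W(u)\equiv K(u)+\gamma(u)$. Here $K(u)$ is the word with nodes and heights $\operatorname{vis}(u)$ and total weight $\Delta(u)$.

It follows that $\operatorname{opt}(W)=\gamma(\text{root})-|\Delta(\text{root})|/2$. A block is allocated only when first touched. Until then it is closed and has no visible nodes, and its numbers are zero.

A ladder is stored as an immutable binary tree with the rungs at its leaves. Each vertex of this tree records the number of rungs below it and the last of them. Two ladders can be concatenated in constant time, without copying.

### 3.2. Algorithms for ladders

Let $u$ be a closed internal block and $\alpha$ a color. Call a node $z$ of the tour, outside $u$, *eligible* if it is allowed to take the color opposite to $\alpha$. It need not occur in the current word. Define $f_1(z)$ to be the minimum of $c(xz)\pm I(x)$ over the nodes $x$ of $\operatorname{vis}(u)$ that have color $\alpha$ and lie in the left child. The sign is $+$ for red and $-$ for blue, and an empty minimum is $\infty$. Define $f_2(z)$ likewise for the right child.

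LEMMA 3.1. *List the nodes outside $u$ in tour order, starting just after $u$. The list can be cut so that $f_2\le f_1$ at all eligible nodes before the cut, and $f_1\le f_2$ at all eligible nodes after it.*

*Proof.* If either function is identically infinite, cut at one end. Otherwise let $z$ precede $z'$, let $x$ attain $f_1(z)$, and let $x'$ attain $f_2(z')$. The edges $xz$ and $x'z'$ cross, so

$$f_1(z')+f_2(z)\le f_1(z)+f_2(z').$$

Thus $f_1-f_2$ is nonincreasing along the list. □

For each color we store such a cut at $u$ and call it a *crossover*. Its validity does not depend on any letter outside $u$. The same two cuts serve for the flip of $\operatorname{vis}(u)$, with the colors exchanged.

Given the crossovers of the descendants of $u$, we can evaluate $f_1(z)$ or $f_2(z)$ by descending one path and evaluating one cost. Binary search therefore finds the crossovers of $u$ in $O(\log^2N)$ time with $O(\log N)$ cost evaluations. In a bipartite tour the search runs over precomputed lists of the red and the blue nodes.

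DEFINITION 3.2. *Let $u,w$ be disjoint closed blocks. We say that $u$* splits *$w$ if a crossover of $u$ falls between two nodes of $w$. They are* linked *if each splits the other.*

*A* view *of $u$ is obtained from $\operatorname{vis}(u)$ by keeping the red nodes, the blue nodes, or both. In a nonbipartite tour the flips of these sets are views too.*

The blocks split by $u$ lie on two paths from the root. Consequently,

$$\text{every block is linked to }O(\log N)\text{ blocks.} \tag{3.1}$$

One block may be split by very many others, which is why the definition requires splitting in both directions. Leaves and untouched blocks have no links.

Our final condition is the following.

(c) All crossovers of closed blocks are correct. For each linked pair $u,w$, with $u$ on the left, and all views $X$ of $u$ and $Y$ of $w$, we store $T(X,Y)$ and an optimal ladder for each finite entry.

The record for a pair contains at most 36 matrices. It is kept at $u$, indexed by the depth of $w$ and by the first of the two crossovers of $u$ that falls in $w$. So it can be found in constant time.

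Adding a constant to all heights of a view changes the cost of a ladder by zero or by plus or minus that constant, depending only on its end spins. Offsets can therefore be applied to a matrix in constant time. We leave these adjustments implicit.

ALGORITHM 3.3. *The inputs are views $X,Y$ of disjoint closed blocks $u,w$, with $u$ on the left. The output is $T(X,Y)$, with optimal ladders.*

```
procedure Table(X, Y)
    if X or Y is empty, return the identity matrix
    if u and w are leaves, compute and return the matrix
    if u and w are linked, return the stored matrix
    if u is internal and does not split w
        for each color, keep only the nodes of X in the child
            of u that the crossover selects for w
        X_in, X_out := the nodes kept in the right, left child
        return Table(X_in, Y) ⊗ Table(X_out, Y)
    else
        for each color, keep only the nodes of Y in the child
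            of w that the crossover selects for u
        Y_in, Y_out := the nodes kept in the left, right child
        return Table(X, Y_in) ⊗ Table(X, Y_out)
```

LEMMA 3.4. *If* (a) *and* (c) *hold for the blocks in the subtrees of $u$ and $w$, then Table is correct. It takes $O(\log N)$ time and $O(1)$ cost evaluations.*

*Proof.* In the last case of the procedure, either $u$ is a leaf or $u$ splits $w$. Either way, $w$ is internal and does not split $u$. So in both recursive cases, each crossover selects a single child for the whole of the other block. Lemma 2.5(ii) justifies discarding the remaining nodes, and Lemma 2.5(i) justifies the product. The sets kept are empty or are views of the children.

Assign to a call the number of colors allowed in $X$ times the number allowed in $Y$. This is at most four. Each color goes to just one child, so the number is divided among the nonempty recursive calls. The nonempty calls thus form at most four paths, each of length $O(\log N)$. Costs are evaluated only at the ends of these paths. □

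The procedure *Refresh*$(u)$ restores (c) at a closed internal block $u$. It first recomputes the crossovers of $u$. It then walks down the two paths of blocks split by $u$ and finds those linked to $u$, whether hidden or not. For each of them it recomputes the record, by dividing each view of $u$ between the two children, calling Table on both parts, and applying Lemma 2.5(i).

Refresh consults only blocks that lie strictly below $u$ or are disjoint from $u$. By (3.1) and Lemma 3.4, it takes $O(\log^2N)$ time and $O(\log N)$ cost evaluations. Records of pairs that have ceased to be linked are simply not read. If such a pair becomes linked again, it does so through a Refresh of one of its blocks, which rewrites the record.

Each concatenation of ladders accompanies a step down the tree. By induction, the tree representing a ladder for $u,w$ has depth at most the sum of the heights of these two blocks, which is $O(\log N)$.

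### 3.3. Description of the updates

ALGORITHM 3.5. *Close applies to an open block $v$ whose left and right children $u,w$ are closed. Open applies to a maximal closed internal block.*

```
procedure Close(v)
    call Table on vis(u) and vis(w), the latter raised by Δ(u)
    obtain δ and γ, and if they exist b, C^b and e = xy,
        from Lemma 2.6, and store them at v
    if e exists
        increment the counters of the right siblings
            hanging off the path from u down to x
        Refresh the internal blocks of that path, bottom up
        increment the counters of the left siblings
            hanging off the path from w down to y
        Refresh the internal blocks of that path, bottom up
    offset(v) := Δ(u) + δ
    Δ(v) := Δ(u) + δ + Δ(w)
    γ(v) := γ(u) + γ + γ(w)
    mark v closed and Refresh(v)

procedure Open(v)
    mark v open
    for each path used by the last Close(v), in turn
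        decrement the counters that Close(v) incremented there
        Refresh the internal blocks of that path, bottom up
```

The counters in Close hide exactly the nodes strictly between $x$ and $y$. Lemma 2.6, applied to $K(u)$ and $K(w)$, therefore gives (a) and (b) at $v$. Blocks on the two paths only lose visible nodes, so they remain feasible. No other visible set changes.

While one path is being refreshed, the only outdated blocks are the current block and its ancestors on that path. Refresh does not consult those ancestors, so (c) is restored.

When Open$(v)$ is called, every proper ancestor of $v$ is open. All their changes to the counters have thus been undone. Open returns the visible sets below $v$ to their state just before the last Close$(v)$, which restores (a) and (b). Condition (c) is restored as before.

Each procedure calls Refresh $O(\log N)$ times. Each therefore takes $O(\log^3N)$ time and $O(\log^2N)$ cost evaluations.

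To replace a letter, open the proper ancestors of its leaf from the top down. Store the new letter, flipped if an odd number of bits are set on its path. Then close the ancestors from the bottom up.

To flip an interval, open the proper ancestors of its two end leaves. The interval is now a union of maximal closed blocks. Toggle their bits and close again. Both operations use $O(\log N)$ calls of Open and Close, which proves Theorem 2.2(i).

For part (iii), open the $O(k\log N)$ proper ancestors of all the end leaves. Every maximal closed block now lies inside one interval or outside all of them. Toggle bits as requested, and let the parents of the outside blocks read them as the word $(0)$. Close everything and read the optimum. Then reopen the same blocks, undo these changes, and close again.

To install an initial word, start with all internal blocks open and close them from the bottom up. A block of height $h$ needs $O(h)$ calls of Refresh, and the heights of all blocks sum to $O(N)$. This gives the stated bounds.

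### 3.4. Recovering the matching

Start with a constant optimal spin $\sigma_0$ for $K(\text{root})$. Apply the last assertion of Lemma 2.6 at every internal block, in preorder. Nothing is added at a block without a rung $e$. The stored spin $b$ is negated when an odd number of flip bits are set on the path from the root to the block. This defines one optimal solution of $W$, which we do not construct in full.

Only a ladder added at an ancestor of $x$ can contain $x$. We process these ancestors from the top down. To decide which ladder is added at an ancestor $v$, we need the spin of its junction at that stage. This spin is $\sigma_0(-1)^j$, where $j$ counts the nodes used so far to the left of the junction.

A ladder added at a block disjoint from $v$ contributes an even number to $j$. So only the proper ancestors of $v$ matter, and their ladders are already known. The ends of a ladder are sorted on each side, so its contribution is found by an $O(\log N)$-time search of its tree.

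Thus $O(\log^2N)$ searches determine all the ladders added at ancestors of $x$. A further search in each finds the rung containing $x$, if there is one. The total time is $O(\log^3N)$, and the data structure is not modified. This completes the proof of Theorem 2.2. □

## 4. Bipartite tours and lower bounds

In a bipartite tour the colors of $S$ need not alternate, and we cannot recolor them. We keep $S$ balanced by allowing three kinds of update: inserting a red–blue pair, deleting such a pair, and replacing a node by another of the same color. The *span* of an update is the number of nodes of $S$ strictly between its two nodes.

THEOREM 4.1. *In a fixed bipartite quasi-convex tour, after $O(N)$ preprocessing time, $MC(S)$ can be maintained for an initially empty set $S$ in $O((k+1)\log^4N)$ worst-case time per update of span $k$.*

*Proof.* The *level* of $x\in S$ is the number of red nodes of $S$ to its left, minus the number of blue ones, plus one if $x$ is red. Each level is a balanced set with alternating colors, and $MC(S)$ is the sum of the optimal costs of the levels [4, Lemma 2.2]. Keep one word for each level, with the letters (2.2). Besides its own two nodes, an update changes the levels of only the $k$ nodes between them. A balanced search tree on $S$ lists these nodes and their levels. So $O(k+1)$ letter replacements suffice. □

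The dependence on the span cannot be removed.

THEOREM 4.2. *Suppose an algorithm for bipartite quasi-convex tours learns costs only by evaluating them, and reports $MC(S)$ after each update correctly with probability at least $2/3$. For $N=3m$, there are a tour and a sequence of $2m$ updates on which it makes at least $m(m+1)/3$ expected evaluations, including those made in preprocessing.*

*Proof.* Color the first $2m$ nodes red and the rest blue. Put

$$c(ij)=2|i-j|\,(N-|i-j|)+\epsilon_{ij},$$

where the $\epsilon_{ij}$ are independent uniform bits. Four nodes divide the tour into arcs of lengths $\ell_1,\dots,\ell_4\ge1$. Uncrossing lowers the sum of the first terms by $4\ell_1\ell_3$ or $4\ell_2\ell_4$, and raises the sum of the bits by at most two. So the tour is quasi-convex.

For $0\le t\le m$, let $S_t$ consist of all the blue nodes and the red nodes $t+1,\dots,t+m$. We reach $S_0$ in $m$ updates, and each later set in one more. The only crossing-free perfect matching of $S_t$ joins $t+i$ to $3m+1-i$ for each $i$. These $m+1$ matchings are edge-disjoint.

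If the algorithm has not read all $m$ bits of the matching for $S_t$, its answer is correct with conditional probability at most $1/2$. It must therefore read them all with probability at least $1/3$. Summing over $t$ gives the bound on average, and hence for some tour. □

*Remark.* In Main Theorem 1.2 it matters that the tour is fixed, since crossovers are computed using nodes not yet in $S$. Suppose instead that costs are revealed only for the nodes present. Take the points $1,\dots,n$, with $n\ge3$ odd and cost $\sqrt{|i-j|}$. Append a new node $z$, with arbitrary costs $c(iz)\in[0,\eta]$, where $\eta=\sqrt n-\sqrt{n-1}$.

Distinct costs among the old nodes differ by at least $\eta$, so the enlarged tour is quasi-convex. Its optimum is $(n-1)/2+\min_{i\text{ odd}}c(iz)$. When all these costs equal $\eta$, a deterministic algorithm must read $(n+1)/2$ of them. We can then delete $z$ and repeat with a fresh node.

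This argument uses abstract costs. It leaves open whether polylogarithmic updates are possible for Euclidean points on a convex curve that is not known in advance.

## 5. Applications to planar flows

We now prove Main Theorem 1.3. The proof uses the classical correspondence between planar cuts and dual paths; see, for instance, [11].

Let $v_1,\dots,v_N$ be the outer cycle, with indices taken modulo $N$. Let $a_i$ be the supply of $v_i$, with demands counted as negative. Let $p_i$ and $q_i$ be the capacities of $v_i\to v_{i+1}$ and $v_{i+1}\to v_i$, respectively. Let $G_0$ be $G$ with these $2N$ capacities set to zero. Updates do not change $G_0$.

For $s\in\{-1,+1\}^N$, call $i$ a *rise* if $s_i<s_{i+1}$ and a *fall* if $s_i>s_{i+1}$. Let $F(s)$ be the least capacity in $G_0$ of the arcs leaving a vertex set $U$ that contains $v_i$ exactly when $s_i=+1$. By the max-flow min-cut theorem, the maximum flow value is

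$$\frac12\sum_i|a_i|+\min_s\Big(F(s)+\sum_{i\text{ rise}}q_i+\sum_{i\text{ fall}}p_i-\frac12\sum_is_ia_i\Big). \tag{5.1}$$

Form the planar dual of $G_0$. Split its outer vertex into $g_1,\dots,g_N$, with $g_i$ incident only to the dual of $v_iv_{i+1}$. These vertices lie in order on one face. Give each dual arc the capacity of its primal arc as its length. Orient the dual arcs by a uniform quarter turn, chosen so that the dual of $v_{i+1}\to v_i$ leaves $g_i$. Every dual edge is present in both directions, so all distances are finite.

LEMMA 5.1. *$F(s)$ is the minimum cost of a perfect matching of rises to falls, where matching rise $i$ to fall $j$ costs $\operatorname{dist}(g_i,g_j)$.*

*Proof.* The duals of the arcs leaving $U$ are balanced at every inner face. One of them leaves $g_i$ for each rise $i$, and one enters $g_j$ for each fall $j$. They therefore decompose into cycles and paths from rises to falls. So $F(s)$ is at least the minimum matching cost.

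Conversely, send one unit along a shortest dual path for each edge of a matching. This flow is conserved at all inner faces. Hence there is an integer function $\pi$ on the vertices of $G$ such that the net flow on the dual of $u\to v$ is $\pi(u)-\pi(v)$. Along the outer cycle,

$$\pi(v_{i+1})-\pi(v_i)=\tfrac12(s_{i+1}-s_i).$$

We may thus normalize $\pi$ so that $\pi(v_i)=(1+s_i)/2$. The set $U=\{v:\pi(v)\ge1\}$ agrees with $s$, and the dual of each arc leaving it carries at least one unit. Its capacity is therefore at most the cost of the matching. □

*Proof of Main Theorem* 1.3. Form the bipartite tour $R_1,B_1,\dots,R_N,B_N$, with $R_i$ red, $B_j$ blue, and $c(R_iB_j)=\operatorname{dist}(g_i,g_j)$. By planarity, the shortest paths of two crossing edges share a vertex, possibly an endpoint. Exchanging their tails proves (1.1). Use the letters

$$(a_i+q_i,\ R_i,\ -q_i)\qquad\text{and}\qquad(-p_i,\ B_i,\ p_i).$$

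If $s_i$ is the spin just before $R_i$, a solution has energy

$$c(M)+\sum_{R_i\text{ used}}q_i+\sum_{B_i\text{ used}}p_i-\frac12\sum_is_ia_i.$$

Suppose that both $R_i$ and $B_i$ are used. Drop both and, unless they were matched together, join their former partners. This leaves $s$ unchanged. It does not increase the energy, by the triangle inequality and because $p_i,q_i\ge0$.

Once no such pair remains, the used red nodes are exactly the rises and the used blue nodes are exactly the falls. Every $s$ arises from such a solution. By Lemma 5.1, $\operatorname{opt}(W)$ equals the minimum in (5.1).

Each update changes one letter and at most one term of $\sum_i|a_i|$. It remains to evaluate costs. For a plane digraph of size $O(n)$ with nonnegative lengths, Klein's data structure [15] is built in $O(n\log n)$ time and reports the distance from any vertex of a specified face to any vertex in $O(\log n)$ time. Apply it to the dual graph. The bounds on time and cost evaluations in Theorem 2.2 then give $O(n\log^2n)$ preprocessing time and $O(\log^4n)$ update time. □
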